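# Oscillation Periods in Monotone Delayed Negative Cyclic Feedback: A Harmonic Balance Error Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The period of a gene regulatory network with negative cyclic feedback is often predicted by harmonic balance. The formula of Hori and Hara presumes a nearly sinusoidal waveform and has no error estimate. Here we prove one for $C^1$ regulation functions with nonvanishing derivative. The period of every slowly oscillating periodic solution differs from the prediction by at most $C\sigma E$. The time $\sigma$ is the longest degradation time constant. The number $E$ is the sum, over the genes, of the logarithm of the ratio between the steepest and flattest regulation slopes met by the solution. The constant $C$, which we do not evaluate, is independent of the number of genes, the rates, the delays and the nonlinearities. Within this class of networks the order $\sigma E$ is optimal for every size of $E$. We also exhibit Repressilators whose period exceeds the prediction by an arbitrarily large factor.

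## 1 Introduction

Many cellular clocks are built around a ring of genes with overall negative feedback. Examples include the Repressilator (Elowitz and Leibler, 2000) and the Hes7 segmentation clock (Hirata et al., 2004). A basic question is how the kinetic constants set the period.

Extending the approach of Rapp (1976), Hori and Hara (2012) studied this question by harmonic balance. Their Theorem 1 predicts that the ring oscillates at the frequency where its linear phase lag equals $\pi$. The derivation discards all higher harmonics, so the result is stated as an expectation. They remark that it loses accuracy when the waveform saturates.

Rigorous error bounds for harmonic balance were developed by Mees and Bergen (1975) and Bergen et al. (1982). These locate a periodic solution near the predicted one, provided that the loop suppresses higher harmonics strongly enough. A ring with a long delay, however, attenuates its first few harmonics almost equally. For scalar equations in that regime, Mallet-Paret and Nussbaum (1986) showed that the period is twice the delay plus a term bounded in terms of the nonlinearity. Garab and Krisztin (2011) analyzed the dependence on the delay for certain odd nonlinearities, and Forger (2011) related the period of Goodwin-type loops to the waveform. We know of no earlier estimate of the harmonic balance error that is uniform in the ring length, the rates and the delays.

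This paper has two aims: (i) to prove such an estimate for regulation functions with nonvanishing derivative, and (ii) to show that its order cannot be improved. Theorem 1 gives the estimate. It needs no filtering hypothesis, small amplitude, stability or homogeneity of the genes. Theorem 2 gives the optimality. The estimate concerns periodic solutions that exist; for existence see Ivanov and Lani-Wayda (2024).

The proof follows the midpoints of the time intervals on which a concentration exceeds a given level. A monotone nonlinearity leaves these intervals unchanged. A chain of linear stages, however long, spreads their midpoints only on the scale of its largest time constant. We combine these facts with several classical tools: loop transformation (Zames, 1966), exponential weights for propagation speeds (Weinberger, 1982), exponential tilting (Feller, 1971), cyclic total positivity (Mairhuber et al., 1959) and positive exterior powers (Mallet-Paret and Nussbaum, 2013). Total positivity was applied to oscillations of discrete-time relay loops by Tong et al. (2026).

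Section 2 introduces the model, and Section 3 develops the level set analysis. The error bound is proved in Section 4. Section 5 treats examples and optimality, Section 6 draws biological consequences, and Section 7 concludes. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Model Description and Periodic Solutions

### 2.1 Dynamical model and the predicted period

We consider

$$
\begin{aligned}
\dot r_i(t)&=-a_ir_i(t)+\beta_if_i(p_{i-1}(t-\tau_{p_{i-1}})),\\
\dot p_i(t)&=c_ir_i(t-\tau_{r_i})-b_ip_i(t),
\end{aligned}\tag{1}
$$

for $i=1,\dots,N$, with indices modulo $N$, positive rates and nonnegative delays. Fix a nonconstant periodic solution with least period $T$, and put $\omega:=2\pi/T$.

**Assumption 1.** *Each $f_i$ is $C^1$, with $f_i'\ne0$, on an open interval containing the range of $p_{i-1}$. An odd number of the $f_i$ are decreasing.*

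This covers the nonnegative periodic solutions of every negative ring of Hill functions $1/(1+p^\nu)$ and $p^\nu/(1+p^\nu)$. Indeed, a repressed gene has positive production, and positivity then passes around the ring.

Let $n:=2N$, $\sigma_{2i-1}:=1/a_i$ and $\sigma_{2i}:=1/b_i$. Define

$$
\sigma:=\max_j\sigma_j,\qquad \tau_\Sigma:=\sum_{i=1}^N(\tau_{r_i}+\tau_{p_i}),\qquad
E:=\sum_{i=1}^N\ln\frac{\max_t|f_i'(p_{i-1}(t))|}{\min_t|f_i'(p_{i-1}(t))|}.\tag{2}
$$

The linear phase lag of the ring at frequency $\xi$ is

$$
\Theta(\xi):=\xi\tau_\Sigma+\sum_{j=1}^n\arctan(\sigma_j\xi).\tag{3}
$$

Let $\varpi_m$ solve $\Theta(\varpi_m)=(2m+1)\pi$, and put $T_m:=2\pi/\varpi_m$. The frequency predicted by Hori and Hara (2012, Theorem 1 and Appendix A) is $\varpi_0$. All $\varpi_m$ exist if $\tau_\Sigma>0$. The root $\varpi_0$ exists unless $N=1$ and $\tau_\Sigma=0$, in which case Bendixson's criterion excludes periodic solutions.

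### 2.2 Reduction to a chain and the oscillation index

We use the following known property of monotone cyclic feedback systems (Mallet-Paret and Sell, 1996, Theorem 7.1): *each component of a nonconstant periodic solution of least period $T$ increases strictly on one arc of $\mathbb R/T\mathbb Z$ and decreases strictly on the complementary arc.* To apply it, extend each $f_i$ to $\mathbb R$ with nonvanishing derivative, and add $T$ to one delay if $\tau_\Sigma=0$.

Put $s_i:=\prod_{l\le i}\operatorname{sign}f_l'$ and $\tau^{(i)}:=\sum_{l\le i}(\tau_{p_{l-1}}+\tau_{r_l})$. Define $x_0:=p_N$ and

$$
x_{2i-1}(t):=s_ir_i(t+\tau^{(i)}-\tau_{r_i}),\qquad x_{2i}(t):=s_ip_i(t+\tau^{(i)}).
$$

Then

$$
\sigma_j\dot x_j+x_j=g_j(x_{j-1}),\qquad x_{j+n}(t)=-x_j(t+\tau_\Sigma),\tag{4}
$$

where $g_j'>0$. The second identity holds for $j=0$ and defines $x_j$ for $j>n$. The first then holds for all $j\ge1$, with $\sigma_{j+n}=\sigma_j$ and $g_{j+n}(y)=-g_j(-y)$. Let $\underline g_j$ and $\overline g_j$ be the extrema of $g_j'$ on the range of $x_{j-1}$. Since $g_j$ is linear for even $j$, we have $E=\sum_{j=1}^n\ln(\overline g_j/\underline g_j)$.

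The range of $x_j$ lies in the interior of the range of $g_j(x_{j-1})$. Hence the decreasing map $y\mapsto g_1^{-1}\circ\dots\circ g_n^{-1}(-y)$ has a unique fixed point $x_0^*$ in the range of $x_0$. The equilibrium levels $x_j^*:=g_j(x_{j-1}^*)$ are interior to the ranges of the $x_j$.

Let $X_0$ be a time at which $x_0$ crosses $x_0^*$ upwards. Let $X_j$ be the first time, not before $X_{j-1}$, at which $x_j$ crosses $x_j^*$ upwards. Lemma 1 below shows that the time taken by a crossing to travel twice around the ring has the form

$$
X_{2n}-X_0+2\tau_\Sigma=(2m+1)T,\qquad m\in\{0,1,2,\dots\}.\tag{5}
$$

We call $m$ the *index* of the solution. The solution is *slowly oscillating* if $m=0$.

## 3 Level Set Analysis of Waveforms

### 3.1 Waves and their phases

A *wave* is a bounded $T$-periodic function, not almost everywhere constant, that is nondecreasing on one arc and nonincreasing on the complementary arc. One arc may be degenerate.

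For a level $\ell$ strictly between the essential extrema of a wave $x$, the set $\{x>\ell\}$ is, up to endpoints, $I_\ell+T\mathbb Z$. Here $I_\ell$ is an open interval with centre $\zeta(\ell)$ and length $w(\ell)\in(0,T)$. A *lift* of $x$ is a nested choice of these intervals. It is unique up to a common translation in $T\mathbb Z$, and it satisfies

$$
|\zeta(\ell)-\zeta(\ell')|\le\tfrac12|w(\ell)-w(\ell')|<T/2.\tag{6}
$$

With $\chi(w):=(2/\omega)\sin(\omega w/2)>0$, the first harmonic is

$$
\hat x:=\int_0^Tx(t)e^{\mathrm i\omega t}dt=\int e^{\mathrm i\omega\zeta(\ell)}\chi(w(\ell))\,d\ell.\tag{7}
$$

By (6), the vectors integrated over $\ell$ lie in a closed half-plane, and no two are opposite. Thus $\hat x=|\hat x|e^{\mathrm i\omega\varphi(x)}\neq0$ for a unique *phase* $\varphi(x)$ in the closed convex hull of the centres. Moreover,

$$
|\zeta(\ell)-\varphi(x)|\le\tfrac12\max\{w(\ell),T-w(\ell)\}<T/2.\tag{8}
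$$

So the phase determines the lift. Inequality (8) also gives the following continuity property.

**(P)** If continuous lifted waves converge uniformly to a lifted wave $x$, and their phases converge to $\varphi(x)$, then their intervals $I_\ell$ converge to that of $x$ whenever $\{x=\ell\}$ is a null set.

Convolution is taken over one period, and $1_I$ denotes the indicator of $I+T\mathbb Z$. The periodic solution of $\varsigma\dot x+x=u$ is $k_\varsigma*u$, where

$$
k_\varsigma(t):=\frac{e^{-t/\varsigma}}{\varsigma(1-e^{-T/\varsigma})}\quad(0\le t<T),\qquad
\hat k_\varsigma=\frac1{1-\mathrm i\omega\varsigma},\qquad
\varphi(k_\varsigma):=\frac{\arctan\omega\varsigma}{\omega}.
$$

A *kernel* is a finite convolution of such functions.

If $u$ is a wave, so is $x=k_\varsigma*u$. Indeed, if $x-\ell$ changed sign four times in a period, so would $u-\ell=\varsigma e^{-t/\varsigma}(e^{t/\varsigma}(x-\ell))'$.

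The function $1_I*u$ is also a wave. Up to translation, its derivative is $u(t+w)-u(t)$, with $w=|I|$. This is nonincreasing while $t$ is on the rising arc and $t+w$ on the falling arc, and nondecreasing in the opposite situation. On the two intervening stretches both points lie on the same monotone arc, and the derivative is respectively nonpositive and nonnegative. It therefore changes sign only twice.

We lift these convolutions by the rule $\varphi(x*y)=\varphi(x)+\varphi(y)$. For increasing $g$, we lift $g(x)$ by the intervals of $x$.

### 3.2 A weighted amplitude

For real $\lambda$, define

$$
\mathcal F(x)=\mathcal F_\lambda(x):=\int e^{\lambda\zeta(\ell)}\chi(w(\ell))\,d\ell.\tag{9}
$$

This quantity is positive and finite. It is positively homogeneous and ignores additive constants.

Lift $x_0$ so that its interval at level $x_0^*$ begins at $X_0$. Then every $x_j=k_{\sigma_j}*g_j(x_{j-1})$ inherits a lift.

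**Lemma 1.** *The interval of $x_j$ at level $x_j^*$ has the form $(X_j,Y_j)$, where*

$$
X_{j-1}\le X_j\le Y_{j-1}\le Y_j\le X_{j-1}+T.\tag{10}
$$

*Equation (5) holds, and $X_n=Y_0+mT-\tau_\Sigma$. With $D:=(m+\frac12)T-\tau_\Sigma$,*

$$
\mathcal F(x_{nL})=e^{\lambda DL}\mathcal F(x_0)\qquad(L=1,2,\dots).\tag{11}
$$

**Proof.** Put $u=g_j(x_{j-1})$, and deform $u$ into $x_j$ through $k_\varsigma*u$, $0<\varsigma\le\sigma_j$. None of these functions is constant on an interval, because $u$ is not. The identity

$$
k_{\sigma_j}=\frac{\varsigma}{\sigma_j}k_\varsigma+\Big(1-\frac\varsigma{\sigma_j}\Big)k_{\sigma_j}*k_\varsigma
$$

shows that $x_j^*$ stays interior to their ranges. By (P), the endpoints of the interval at this level move continuously. The differential equation gives $u\ge x_j^*$ at the left endpoint and $u\le x_j^*$ at the right endpoint. This proves (10) and, by induction, identifies the left endpoint as $X_j$.

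If $(X,Y)$ is the interval of $x_0$ at level $-\ell$, then by (4) that of $x_n$ at level $\ell$ is $(Y,X+T)+mT-\tau_\Sigma$. The integer $m$ is independent of $\ell$, because these intervals are nested. The centre has moved by $D$, and $\chi(T-w)=\chi(w)$. The same relation between lifts passes from $(x_j,x_{j+n})$ to $(x_{j+1},x_{j+1+n})$. This gives (11) and $X_{2n}=X_0+2D$, hence (5). Finally, $m\ge0$ since $X_{2n}\ge X_0$. □

The next lemma lets us separate a nonlinearity into a linear part and a monotone remainder.

**Lemma 2.** *Let $u$ be a lifted wave, $K$ a kernel, and $g$ a $C^1$ function with $0<\underline g\le g'\le\overline g$ between the extrema of $u$. Then*

$$
\mathcal F(K*u)\le\mathcal F(K)\mathcal F(u),\tag{12}
$$

$$
\mathcal F(K*g(u))\le\underline g\,\mathcal F(K*u)+(\overline g-\underline g)\,\mathcal F(K)\mathcal F(u).\tag{13}
$$

**Proof.** On the strip $t\le s\le t+T$, put $\Psi(t,s):=e^{\lambda(t+s)/2}\chi(s-t)$. This function vanishes on the boundary, and $4\Psi_{ts}=(\lambda^2+\omega^2)\Psi$. To an interval $(X,Y)$ attach the rectangle $Y-T<t<X<s<Y$. The integral of $\Psi_{ts}$ over this rectangle is $(1+e^{-\lambda T/2})\Psi(X,Y)$. Hence

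$$
\mathcal F(x)=\frac{\lambda^2+\omega^2}{4(1+e^{-\lambda T/2})}\iint\Psi(t,s)P_x(t,s)\,dt\,ds,
$$

where $P_x(t,s)$ is the measure of the set of levels whose rectangle contains $(t,s)$.

Let $x$ be continuous. Such a level must satisfy $x(t)\le\ell<x(s)$. Conversely, if $x(t)<\ell<x(s)$, its rectangle contains exactly one translate $(t+\kappa T,s+\kappa T)$, determined by $s+\kappa T\in I_\ell$. By nestedness, the integer $\kappa=\kappa_x(t,s)$ does not depend on $\ell$. Thus $P_x(t,s)=x(s)-x(t)$ if this difference is positive and $\kappa=0$, and $P_x(t,s)=0$ otherwise.

Now let $I_\ell$ be the intervals of $u$. For a finite positive measure $\mu\ne0$ on its levels, put $u_\mu:=\int1_{I_\ell}\,d\mu(\ell)$, lifted by the same intervals. Let $y$ be a kernel or the indicator of an interval, and consider the continuous waves $x=y*u_\mu$. Along a segment of measures, $x$ varies continuously in the uniform norm. Its phase also varies continuously, because $\varphi(u_\mu)$ stays in a fixed interval of length at most $T/2$.

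Fix $(t,s)$. The measures with $x(s)>x(t)$ form a convex set. By (P), $\kappa_x(t,s)$ is locally constant along segments in this set, so it is constant on the set. Therefore $P_x(t,s)$ is either zero for all $\mu$, or equal to $(x(s)-x(t))_+$ for all $\mu$. Sublinearity of the positive part gives

$$
\mathcal F(y*u_{\mu+\mu'})\le\mathcal F(y*u_\mu)+\mathcal F(y*u_{\mu'}),\qquad
\mathcal F(y*u_\mu)\le\int\mathcal F(y*1_{I_\ell})\,d\mu.\tag{14}
$$

The wave $1_I*1_J$ is symmetric about its phase, so all its intervals are centred there. By (7), $\mathcal F(1_I*1_J)=\mathcal F(1_I)\mathcal F(1_J)$. Applying the second inequality in (14), first to the levels of $u$ and then to those of $K$, proves (12).

Up to a constant, $g(u)=\underline gu+u_\mu$ with $d\mu=(g'(\ell)-\underline g)\,d\ell$. Hence (12) and (14) give (13). □

Iterating (12) over the factors of a kernel loses a factor at every stage. The following estimate has no such loss, and it is the source of the uniformity in Theorem 1.

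**Lemma 3.** *There are absolute constants $A\ge1$ and $\lambda_0>0$ with the following property. Put $\sigma_*:=\min\{\sigma,1/\omega\}$. If $|\lambda|\le\lambda_0/\sigma_*$, then every kernel $K$ whose time constants are at most $\sigma$ satisfies*

$$
\mathcal F_\lambda(K)\le A\,|\hat K|\,e^{\lambda\varphi(K)}.
$$

The proof is given in Appendix A.

## 4 The Period of Oscillations

### 4.1 Gain balance

Put $\underline G:=\prod_{j=1}^n\underline g_j$, $\overline G:=\prod_{j=1}^n\overline g_j=e^E\underline G$ and $H:=\prod_{j=1}^n|\hat k_{\sigma_j}|$.

**Lemma 4.** $\underline GH\le e^{2E}$.

**Proof.** The operator $\mathcal T_jy:=k_{\sigma_j}*(g_j'(x_{j-1})y)$ on $L^2(0,T)$ sends $\dot x_{j-1}$ to $\dot x_j$. Call a triple $(y_1,y_2,y_3)$ *positive* if $\det[y_a(t_b)]\ge0$ for almost all $0\le t_1<t_2<t_3<T$. The triple $(e_1,e_2,e_3)=(1,\cos\omega t,\sin\omega t)$ is positive. By the Cauchy–Binet formula,

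$$
\Delta(y):=\det[\langle y_a,e_b\rangle]=\int_{t_1<t_2<t_3}\det[y_a(t_b)]\det[e_a(t_b)]\,dt.
$$

Multiplication by $g_j'(x_{j-1})$ therefore preserves positivity, and it multiplies $\Delta$ of a positive triple by at least $\underline g_j^3$.

Convolution with $k_\varsigma$ multiplies $\Delta$ by $|\hat k_\varsigma|^2$. It also preserves positivity. Indeed, put $q=e^{-T/\varsigma}$. Up to positive row and column factors, the rows of $[k_\varsigma(t_a-s_b)]$ are taken in order from $(q,q,q)$, $(1,q,q)$, $(1,1,q)$, $(1,1,1)$. The resulting determinant is $0$, $q(1-q)^2$ or $(1-q)^2$, and Cauchy–Binet applies.

Let $e$ be a combination of $e_1,e_2,e_3$ that is positive on the rising arc of $x_0$ and negative on its falling arc. Its two zeros are simple and $\dot x_0$ is $C^1$, so $\rho:=\dot x_0/e\ge0$ is bounded. The triple $(\rho e_a)$ is positive, has $\Delta>0$, and contains $\dot x_0$ in its span. After applying $\mathcal T_{nL}\cdots\mathcal T_1$, its value of $\Delta$ is at least a fixed positive multiple of $(\underline G^3H^2)^L$.

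For an upper bound, change basis so that the first member is $\dot x_0$. Its image $\dot x_{nL}$ has norm independent of $L$. The two largest singular values of convolution with $k_\varsigma$ are $1$ and $|\hat k_\varsigma|$. Thus $\mathcal T_j$ multiplies the area spanned by the other two members by at most $\overline g_j^2|\hat k_{\sigma_j}|$. It follows that $\Delta=O((\overline G^2H)^L)$. Letting $L\to\infty$ gives $\underline G^3H^2\le\overline G^2H$. □

### 4.2 Phase balance and the error in the period

**Theorem 1.** *There is an absolute constant $C$ such that every nonconstant periodic solution of (1) that satisfies Assumption 1 and has index $m$ obeys*

$$
|\Theta(\omega)-(2m+1)\pi|\le C\min\{1,\sigma\omega\}\,E.\tag{15}
$$

*If $\varpi_m$ exists, as it does whenever $m=0$ or $\tau_\Sigma>0$, then*

$$
|T-T_m|\le C\sigma E.\tag{16}
$$

*In particular, the period of every slowly oscillating solution lies within $C\sigma E$ of the harmonic balance period $T_0$.*

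**Proof.** Take $\lambda=\pm\lambda_0/\sigma_*$, and define

$$
K_{i,j}:=k_{\sigma_{i+1}}*\dots*k_{\sigma_j},\qquad
\eta_j:=\frac{\overline g_j}{\underline g_j}-1,\qquad
\Pi_j:=\prod_{l=1}^j\underline g_l|\hat k_{\sigma_l}|e^{\lambda\varphi(k_{\sigma_l})}.
$$

For $i<j$ we have $K_{i+1,j}*x_{i+1}=K_{i,j}*g_{i+1}(x_i)$, where $K_{j,j}$ acts as the identity. By (13),

$$
\mathcal F(K_{i+1,j}*x_{i+1})\le\underline g_{i+1}\big[\mathcal F(K_{i,j}*x_i)+\eta_{i+1}\mathcal F(K_{i,j})\mathcal F(x_i)\big].
$$

Iterate this over $i=0,\dots,j-1$, and bound $\mathcal F(K_{0,j}*x_0)$ by (12). Lemma 3 gives $\underline g_{i+1}\cdots\underline g_j\,\mathcal F(K_{i,j})\le A\Pi_j/\Pi_i$. Hence $y_j:=\mathcal F(x_j)/\Pi_j$ satisfies

$$
y_j\le Ay_0+A\sum_{i<j}\eta_{i+1}y_i.
$$

The discrete Gronwall inequality and Bernoulli's inequality yield

$$
y_{nL}\le Ay_0\prod_{l=1}^{nL}(1+A\eta_l)\le Ay_0e^{AEL}.
$$

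Put

$$
v:=D-\sum_{j=1}^n\varphi(k_{\sigma_j})=\frac{(2m+1)\pi-\Theta(\omega)}{\omega}.
$$

By (11), $y_{nL}=y_0\big(e^{\lambda v}/(\underline GH)\big)^L$. Letting $L\to\infty$ and using Lemma 4, we obtain

$$
\lambda v\le\ln(\underline GH)+AE\le(A+2)E.
$$

The two signs of $\lambda$ give (15).

For (16), let $S:=\tau_\Sigma+\sum_{j=1}^n\sigma_j$. For $u>0$,

$$
-\frac{d}{du}\Theta(1/u)=\frac{\tau_\Sigma}{u^2}+\sum_{j=1}^n\frac{\sigma_j}{u^2+\sigma_j^2}\ge\frac S{(u+\sigma)^2}.
$$

Since $S\ge\sigma$ and $S\varpi_m\ge\pi$, we have $1/\varpi_m+\sigma\le2S$. Integration between $1/\omega$ and $1/\varpi_m$ then gives

$$
\Big|\frac1\omega-\frac1{\varpi_m}\Big|\le2\Big(\frac1\omega+\sigma\Big)|\Theta(\omega)-\Theta(\varpi_m)|.
$$

Now use (15) and $(1/\omega+\sigma)\min\{1,\sigma\omega\}\le2\sigma$. □

## 5 Applications to Biochemical Oscillators

### 5.1 Networks with Hill kinetics

For Hill functions, $E$ is controlled by the fold changes of the proteins. Put $R:=\max_iR_i$, where $R_i:=c_i\beta_i/(a_ib_i)$.

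**Corollary 1.** *For a negative ring of Hill functions with exponent $\nu>0$, every positive slowly oscillating periodic solution satisfies*

$$
|T-T_0|\le C\sigma(\nu+1)\sum_{i=1}^N\ln\frac{\max p_i}{\min p_i}.
$$

*If all genes are repressors, then $|T-T_0|\le C\sigma N(\nu+1)\ln(1+R^\nu)$.*

**Proof.** Both Hill functions have $|f'|=\nu p^{\nu-1}/(1+p^\nu)^2$, so $|d\ln|f'|/d\ln p|\le\nu+1$. For repressors, $R_i/(1+R^\nu)\le p_i\le R_i$. These facts bound $E$, and Theorem 1 applies. □

### 5.2 Repressilator with strong promoters

**Proposition 1.** *Let $N=3$, $a_i=b_i=c_i=1$, $\beta_i=R$, $\tau_\Sigma=0$ and $f_i(p)=1/(1+p^\nu)$, with $\nu>2$ fixed. Then $T_0=2\sqrt3\,\pi$. For all large $R$, there is a positive slowly oscillating periodic solution with $T\ge\frac12\ln R$.*

**Proof.** The equation $6\arctan\varpi_0=\pi$ gives $T_0$. The box $[R/(1+R^\nu),R]^6$ is forward invariant. Let $\mathcal S_i$ be its subset on which $p_i\ge R^{1/2}$ and $r_{i+1},p_{i+1}\le1$. We show that an orbit starting in $\mathcal S_i$ reaches $\mathcal S_{i+2}$.

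While $p_i\ge R^{1/\nu}$, the bounds $r_{i+1},p_{i+1}\le1$ persist. Gene $i+2$ is then transcribed at a rate of at least $R/2$, so $r_{i+2},p_{i+2}\ge R/4$ from time $2$ onwards. This represses gene $i$, and $p_i$ first reaches $R^{1/\nu}$ at a finite time $t_1$. Since $\dot p_i\ge-p_i$, we have $t_1>2$ for large $R$. Since $\dot p_i(t_1)\le0$, we also have $r_i(t_1)\le R^{1/\nu}$.

For a further time $t_2:=\ln(R^{1/2}/4)$, we have $p_{i+2}\ge R^{1/2}$. At the end of this time,

$$
r_i,\ p_i\le R^{1-\nu/2}+(1+t_2)e^{-t_2}R^{1/\nu}\le1.
$$

The orbit is thus in $\mathcal S_{i+2}$, and it visits all three sets forever.

Its limit set contains a point of $\mathcal S_3$, whose own orbit likewise does not converge to the unique equilibrium. By Mallet-Paret and Smith (1990), the limit set of a bounded orbit of a monotone cyclic feedback system is either a periodic orbit or a union of equilibria and connecting orbits. Hence this limit set is periodic. On it, $p_1$ falls from at least $R^{1/2}$ to at most $1$, while $\dot p_1\ge-p_1$. Thus $T\ge\frac12\ln R$.

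It remains to find the index. The equilibrium concentration lies in $(1,R^{1/\nu})$. At the time $t$ two units after a visit to $\mathcal S_3$, the bounds above give $x_j(t)>x_j^*$ for $j=0,\dots,4$. Choose $X_0$ with $t\in(X_0,Y_0)$. By (10), $t\in(X_j,Y_j)$ for $j\le4$. Then

$$
Y_0+mT=X_6\le Y_5\le X_4+T<Y_0+T,
$$

so $m=0$. □

### 5.3 Self-repression with a long delay

One might hope for an error quadratic in $E$ when $E$ is small. The next example shows that no such bound is uniform in the delay.

**Proposition 2.** *For every sufficiently small $\omega>0$, there is a system (1) with $N=1$ and $\sigma=1$ that has a slowly oscillating solution of frequency $\omega$ satisfying Assumption 1, $E\le\omega^2$ and $|T-T_0|\ge c\omega^2$.*

**Proof.** Take all rates equal to $1$ and $f(10+y)=10-G(y+\varepsilon y^3)$. Here $\varepsilon=\eta\omega^2$, with a small absolute constant $\eta$. We seek $p(t)=10+Z(\omega t)$, where $Z$ is real and

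$$
Z(\theta)=\sum_{l\text{ odd}}Z_le^{\mathrm il\theta},\qquad Z_{\pm1}=1,\qquad\sum_{|l|\ge3}|Z_l|\le1.
$$

Write $\tau_\Sigma=(\pi+\vartheta-2\arctan\omega)/\omega$, so that $\Theta(\omega)=\pi+\vartheta$. With $\theta_l:=2(l\arctan\omega-\arctan l\omega)$, the system becomes

$$
Q_lZ_l=G\big(Z_l+\varepsilon(Z^3)_l\big),\qquad Q_l:=(1+l^2\omega^2)e^{\mathrm i(l\vartheta-\theta_l)}.\tag{17}
$$

The equation for $l=1$ determines $G\in[1,1+2\omega^2]$ and $\vartheta=O(\varepsilon)$ as continuous functions of $Z$. For $|l|\ge3$, it reads

$$
Z_l=\frac{G\varepsilon(Z^3)_l}{Q_l-G},\qquad\text{where }|Q_l-G|\ge l^2\omega^2/2.
$$

The right-hand side defines a continuous map in $\ell^1$ whose images satisfy $\sum_{|l|\ge3}l^2|Z_l|\le C\eta$. For small $\eta$, Schauder's theorem gives a fixed point. Substituting it once more gives $\sum l^4|Z_l|\le C$. Also $(Z^3)_3=1+O(\eta)$ and $|Q_3-G|\le C\omega^2$, so $|Z_3|\ge c\eta$. Fix $\eta$, small enough also that $E\le27\varepsilon\le\omega^2$. Then (15) forces $m=0$ for small $\omega$.

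Since $\int_0^{2\pi}(Z+\varepsilon Z^3)Z'\,d\theta=0$, equation (17) implies

$$
\sum_{l\ge1}l(1+l^2\omega^2)|Z_l|^2\,\omega^{-3}\sin(l\vartheta-\theta_l)=0.
$$

Suppose that $\vartheta=o(\omega^3)$ along a sequence $\omega\to0$. We have $0\le\theta_l\le l^3\omega^3$ and $\theta_l/\omega^3\to\frac23(l^3-l)$. The terms of the sum are bounded in modulus by $Cl^6|Z_l|^2\le Cl^{-2}$. Each has nonpositive upper limit, and that of the term $l=3$ is negative. This contradicts the identity, so $|\vartheta|\ge c\omega^3$ for small $\omega$.

Finally, $\Theta'\le\tau_\Sigma+2\le C/\omega$ and $\varpi_0\le\pi/\tau_\Sigma\le2\omega$. Hence $|\omega-\varpi_0|\ge c\omega^4$ and $|T-T_0|\ge c\omega^2$. □

### 5.4 Optimality of the error bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $E_0>0$, some system (1) has a slowly oscillating periodic solution satisfying Assumption 1, $E\le E_0$ and $|T-T_0|\ge c\sigma E_0$.*

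**Proof.** For small $E_0$, use Proposition 2 with $\omega^2=E_0$. For large $E_0$, use Proposition 1 with $\nu=3$ and $12\ln(1+R^3)=E_0$. The proof of Corollary 1 then gives $E\le E_0$. One fixed example from Proposition 2 covers the remaining compact range, after decreasing $c$. □

## 6 Biological Insights

**Delays.** For a ring of Hill repressors, the last bound in Corollary 1 contains no delay, whereas $T_0\ge2\tau_\Sigma$. With the other parameters fixed, the relative error for slow oscillations is therefore $O(1/\tau_\Sigma)$, however far the waveform is from a sinusoid.

**Promoter strength.** The predicted period does not involve the synthesis rates. Proposition 1 shows that the true period can grow without bound with these rates, even for identical genes. Corollary 1 shows that, for slow oscillations of a ring of Hill repressors, this growth is at most logarithmic.

## 7 Conclusion

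For negative cyclic feedback with nonvanishing regulation slopes, the worst-case error of the harmonic balance period of a slow oscillation has exact order $\sigma E$. The upper bound holds uniformly in the number of genes, the rates and the delays. The proof does not give a numerically useful value of $C$, and the best constant remains to be determined.

## A The proof of Lemma 3

Let $K$ have time constants $\varsigma_j\le\sigma$, and assume $|\lambda|\sigma_*\le1$. Put

$$
\mathcal A(K):=\frac{\mathcal F_\lambda(K)}{|\hat K|e^{\lambda\varphi(K)}},\qquad V:=\sum_j\varsigma_j^2,\qquad
\alpha_j:=\frac{\omega^2\varsigma_j^2}{1+\omega^2\varsigma_j^2},\qquad W:=\sum_j\alpha_j.
$$

By (12), $\mathcal A(K*K')\le\mathcal A(K)\mathcal A(K')$. We bound $\mathcal A$ for three kinds of kernel and then combine them.

A kernel with at least two factors is continuous, and it is analytic and nonconstant on $(0,T)$. Its intervals $I_\ell$ therefore vary continuously and shrink to a point at the top level.

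### A.1 A single factor

The intervals of $k_\varsigma$ are $(0,w)$, and integration gives

$$
\mathcal F_\lambda(k_\varsigma)=\frac{1+e^{-T/\varsigma+\lambda T/2}}{(1-e^{-T/\varsigma})\big((1-\lambda\varsigma/2)^2+\omega^2\varsigma^2/4\big)}.
$$

If $\varsigma\le\sigma_*$, both $\ln\mathcal F_\lambda(k_\varsigma)$ and $\ln(|\hat k_\varsigma|e^{\lambda\varphi(k_\varsigma)})$ equal $\lambda\varsigma+O(\varsigma^2/\sigma_*^2)$.

If $\varsigma>\sigma_*$, then $\omega\varsigma>1$ and $|\lambda|\le\omega$. By (8), $\mathcal A(k_\varsigma)\le e^\pi\mathcal F_0(k_\varsigma)/|\hat k_\varsigma|\le C$. In both cases,

$$
\ln\mathcal A(k_\varsigma)\le C\min\{1,\varsigma^2/\sigma_*^2\}.\tag{18}
$$

### A.2 Nearly sinusoidal kernels

We show that $\mathcal A(K)\le C$ if $W\ge W_0$, for a large absolute constant $W_0$. Write

$$
K(\varphi(K)+t)=\frac1T+\frac{2|\hat K|}T\sum_{l\ge1}\gamma_l\cos(l\omega t+\theta_l).
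$$

Here $\gamma_l=\prod_j(1+(l^2-1)\alpha_j)^{-1/2}\le l^{-W}$, and

$$
0\le\theta_l=\sum_j\int_0^{\omega\varsigma_j}\frac{l(l^2-1)u^2\,du}{(1+u^2)(1+l^2u^2)}\le l^3\sum_j\alpha_j\arctan\omega\varsigma_j\le2l^3W\omega\sigma_*.
$$

Put $z=\zeta(\ell)-\varphi(K)$ and $h=w(\ell)/2$. Since $K$ takes equal values at the two ends of $I_\ell$, we have $\sum_l\gamma_l\sin(l\omega z+\theta_l)\sin(l\omega h)=0$. Using $|\sin ly|\le l|\sin y|$, we get

$$
|\sin\omega z|\le\sum_{l\ge2}l^{1-W}\big(l|\sin\omega z|+2l^3W\omega\sigma_*\big).
$$

For $W\ge W_0$ this yields $|\sin\omega z|\le\omega\sigma_*/2\le1/2$. The values of $z$ form an interval whose closure contains $0$. Hence $|\omega z|\le\pi/6$ and $|z|\le\sigma_*$. Comparing (7) with (9) gives $\mathcal A(K)\le2e$.

### A.3 Kernels that are narrow relative to the period

We show that $\mathcal A(K)\le C$ if $V_0\sigma_*^2\le V\le T^2/M^2$ and $|\lambda|\sigma_*\le\lambda_0$. Here $V_0$ and $M\ge2\pi$ are large absolute constants, and $\lambda_0$ is a small one.

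Rescale time so that $\sigma_*=1$. Then every $\varsigma_j\le1$. Let $\rho$ be the density on $\mathbb R$ of the centred sum of independent exponential variables with means $\varsigma_j$. Then

$$
x(t):=K\Big(t+\sum_j\varsigma_j\Big)=\sum_{l\in\mathbb Z}\rho(t+lT).
$$

Since $\omega^2V\le1$, we have $|\varphi(x)|\le1$ and $|\hat x|\ge e^{-1/2}$. It suffices to prove $\mathcal F_\lambda(x)\le C$.

**Estimates on the line.** Let $\Lambda(p):=\ln\int e^{pt}\rho(t)\,dt$. For $|p|\le1/100$,

$$
\rho(t)=e^{\Lambda(p)-pt}\rho_p(t-\Lambda'(p)),
$$

where $\rho_p$ is the centred density with time constants $\varsigma_j/(1-p\varsigma_j)\le2$. Its variance is $V_p=\Lambda''(p)\in[0.98V,1.03V]$.

Both the characteristic function of $\rho_p$ and $e^{-V_p\xi^2/2}$ have modulus at most $(1+4\xi^2)^{-V_p/8}$. Their logarithms differ by at most $V_p|\xi|^3$. The functions themselves therefore differ by at most the product of these two bounds. By Fourier inversion, for large $V_0$ and $0\le d\le3$, the $d$-th derivative of $\rho_p$ is uniformly within $CV^{-1-d/2}$ of that of the centred Gaussian density of variance $V_p$.

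Put $U:=-\ln\rho$ and $\delta:=1/200$. Choosing $p$ with $\Lambda'(p)=t$ gives, for $|t|\le\delta V$,

$$
\rho(0)\ge\frac c{\sqrt V},\qquad|U'(0)|\le\frac CV,\qquad\frac{0.9}V\le U''(t)\le\frac{1.1}V,\qquad|U'''(t)|\le\frac C{V^2}.\tag{19}
$$

Choosing instead $p=\operatorname{sign}(t)\min\{|t|/V,\delta\}$, and using $\Lambda(p)\le0.52Vp^2$, gives for all $t$

$$
\rho(t)+|\rho'(t)|\le\frac C{\sqrt V}e^{-0.48\psi(|t|)},\qquad\psi(u):=u\min\{u/V,\delta\}.\tag{20}
$$

The ratio $\psi(u)/u$ is nondecreasing, and $\psi(T/4)$ can be made arbitrarily large by increasing $M$.

**Location of the midpoints.** Let an interval of $x$ have centre $\zeta$ and length $2h$. We claim that, for suitable absolute constants $B$ and $\delta_1$,

$$
|\zeta|\le z:=B(1+h^2/V)\qquad\text{if }h\le\delta_1V.\tag{21}
$$

We choose first $B$ large, then $\delta_1$ small, and then $V_0$ and $M$ large. Since $z\le B+B\delta_1h$, we may assume

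$$
z\le T/400,\qquad\max\{z,3h\}\le\delta V/2,\qquad z^2/V\le1+0.05h^2/V.
$$

Put $q:=U'(z)$. By (19), $1/V\le z/(2V)\le q\le2z/V$.

Define the odd function $\Gamma(u):=\rho(z-u)-\rho(z+u)$. For $0\le u\le\delta V/2$, let $U_e$ and $U_o$ be the even and odd parts of $U(z+u)$. Then

$$
\Gamma=2e^{-U_e}\sinh U_o,\qquad\Gamma'=2e^{-U_e}(U_o'\cosh U_o-U_e'\sinh U_o).\tag{22}
$$

By (19), $0.9u/V\le U_e'\le1.1u/V$ and $|U_o'-q|\le Cu^2/V^2$. For large $B$, it follows that on $h\le u\le3h$

$$
U_o'\le2q,\qquad U_o\ge\frac{qu}2,\qquad e^{-U_e}\ge\frac c{\sqrt V}e^{-0.6\psi(u)}.\tag{23}
$$

For $u\ge T/4$, we also have

$$
|\Gamma'(u)|\le\frac{Cq}{\sqrt V}\Big(1+\frac{u^2}V\Big)^2e^{-0.48\psi(u-z)}\le\frac{Cq}{\sqrt V}e^{-0.45\psi(u)}.\tag{24}
$$

When $u\le\delta V/2$, the first inequality follows from (20), (22), $|U_o'|\le Cq(1+u^2/V)$ and $|\sinh U_o|\le|U_o|\cosh U_o$. When $u>\delta V/2$, it follows from (20) and $qu^2/V\ge\delta^2/4$. The second inequality uses $\psi(u-z)\ge0.98\psi(u)$ and $u^2/V\le\psi(u)+\psi(u)^2/\delta^2$.

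We now show that $x(z-h)-x(z+h)=\sum_{l\in\mathbb Z}\Gamma(h+lT)$ is positive.

If $h\le T/4$, write the sum as $\Gamma(h)+\sum_{l\ge1}\int_{lT-h}^{lT+h}\Gamma'$. By (22)–(24), it is at least

$$
\frac{qh}{\sqrt V}\Big(ce^{-0.6\psi(T/4)}-C\sum_{l\ge1}e^{-0.45(4l-1)\psi(T/4)}\Big),
$$

which is positive for large $M$.

If $h>T/4$, write the sum as $-\int_h^{T-h}\sum_{l\ge0}\Gamma'(u+lT)\,du$. In this integral $h\le u\le3h$, and $U_e'-2q\ge u/(2V)$. Since $\cosh U_o\le1+\sinh U_o$, equations (22) and (23) give

$$
-\Gamma'(u)\ge2qe^{-U_e}\Big(\frac{u^2}{4V}-2\Big)\ge\frac{cq}{\sqrt V}e^{-0.6\psi(u)}.
$$

By (24), the other terms total at most $CqV^{-1/2}\sum_{l\ge1}e^{-0.45(l+1)\psi(u)}$ in modulus. For large $M$, the sum is again positive.

The estimates (19) and (20) are invariant under reflection of $t$, so also $x(-z+h)>x(-z-h)$. Thus the wave $t\mapsto\int_{t-h}^{t+h}x$ is rising at $-z$ and falling at $z$, and it attains its maximum in $(-z,z)$. Its only maximum point modulo $T$ is $\zeta$. By (8) and $|\varphi(x)|\le1$, the representative in $(-z,z)$ is $\zeta$ itself. This proves (21).

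**Integration over the levels.** If $h>\delta_1V$, comparison with arbitrarily short intervals through (6) gives $|\zeta|\le B+h$. Hence at every level

$$
|\zeta|\le C(1+\psi(h)),\qquad h\le C\sqrt V\,(1+\psi(h)).
$$

The closure of $I_\ell$ contains a point at distance at least $h$ from $T\mathbb Z$. Evaluating $x$ there and using (20) gives

$$
\ell\le\frac C{\sqrt V}\sum_{l\ge0}e^{-0.48\psi(h+lT)}\le\ell_0e^{-0.48\psi(h)},\qquad\ell_0:=\frac C{\sqrt V}.
$$

Since $\chi(2h)\le2h$, we conclude that, for small $\lambda_0$,

$$
\mathcal F_\lambda(x)\le C\sqrt V\int_0^{\ell_0}\Big(\frac{\ell_0}\ell\Big)^{C\lambda_0}\Big(1+\ln\frac{\ell_0}\ell\Big)d\ell\le C.
$$

### A.4 General kernels

By A.2, we may assume $W<W_0$. A factor with $\varsigma_j^2>T^2/(2M^2)$ has $\alpha_j\ge c$. There are therefore at most $C$ such factors, and each is covered by (18).

The other factors satisfy $\omega^2\varsigma_j^2\le2\alpha_j$, so their squared time constants total at most $CT^2$. Divide them into at most $C$ groups, each with a total of at most $T^2/M^2$. A group whose total is at least $V_0\sigma_*^2$ is covered by A.3. For any other group, (18) and submultiplicativity give $\mathcal A\le e^{CV_0}$. Multiplying these boundedly many estimates proves the lemma. □
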